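# Dogleg and Levenberg–Marquardt Steps Can Be Attracted to Saddle Points of the Infeasibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust region algorithms for equality constrained optimization use a Cauchy, dogleg or Levenberg–Marquardt step for the linearized constraints to decide how much infeasibility to remove. Williamson [1991] replaces the first of these by the second. We ask whether this choice affects the ability of the iteration to pass a nondegenerate saddle point of $\|h\|^2$, and we show that it does. With Cauchy steps, the local basin of such a point always has density zero there. Now fix any trust region constants whose acceptance threshold is below one half. With dogleg steps, there is an open set of systems of three equations in three unknowns on which a saddle point attracts an open set of positive density. This applies to Williamson's algorithm, with its own constants, when the objective is constant. With Levenberg–Marquardt steps, and with the radius reduced in proportion to the length of the trial step, there is an open set of problems with five residuals in four unknowns on which a saddle point attracts all but an arbitrarily small, prescribed fraction of the nearby starting points.

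# Chapter 1. Introduction

This work is concerned with the problem

**Problem FEAS:**
$$\text{minimize}\quad \phi(x)=\tfrac12\|h(x)\|^2, \tag{1.1}$$

where $h:\mathbb R^n\to\mathbb R^m$ is twice continuously differentiable. We write $J=\nabla h^T$ for the Jacobian and $g=J^Th$ for the gradient of $\phi$. The subscripts $c$ and $+$ mark the current and the next iteration, and norms are Euclidean.

A *nondegenerate saddle* is a point $x_*$ at which $g$ vanishes and $\nabla^2\phi$ is nonsingular and indefinite. At such a point $h(x_*)\neq0$. For $\varrho>0$, its *local basin* is the set of starting points whose iterates stay within distance $\varrho$ of $x_*$ and converge to $x_*$. The *density* of a set at $x_*$ is the limit of the fraction of a ball about $x_*$ that it occupies, as the ball shrinks. The *lower density* is the corresponding lower limit.

The question comes from Table 7.6 of Williamson [1991]. There is one run that all three codes tested there fail. It has a constant objective, the constraints
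$$x_1^2+x_2^2=25,\qquad x_1x_2=9,$$
and the starting point $(-50,-50)$. Minimum norm steps never leave the line $x_1=x_2$. This line contains no solution, but it does contain two nondegenerate saddles, at $x_1^2=59/5$. The failure therefore looks like an accident of symmetry, which a perturbation would cure.

*Is convergence to an infeasible saddle always such an accident?* The answer depends on which of the three steps compared in Section 4.1 of that thesis is used. We assume throughout that the acceptance threshold is below $1/2$.

1. For the Cauchy step, the local basin has density zero (Theorem 3.1).
2. For the dogleg step, it can contain an open set of positive lower density, even with $m=n=3$ (Theorem 4.1).
3. For the Levenberg–Marquardt step, with $m=5$, $n=4$ and the radius rule of Section 2.2, its lower density can be arbitrarily close to one (Theorem 5.1).

In the last two cases the problem is constructed after the constants of the algorithm are given. The conclusion then survives every small $C^2$ perturbation of $h$.

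# Chapter 2. Some Trust Region Steps for Reducing Infeasibility

## 2.1 Background

Celis, Dennis and Tapia [1985] set the required linear feasibility with the Cauchy step. Powell and Yuan [1986] use the exact minimizer of $\|h+Js\|$ in a ball, which is the Levenberg–Marquardt step in the form of Moré [1978]. Williamson [1991] uses a variant of the dogleg of Powell [1970].

There are good reasons to expect all three to avoid saddles. Lee, Simchowitz, Jordan and Recht [2016] and Panageas and Piliouras [2017] prove that gradient descent with a small fixed step does so from almost every starting point. Muşat and Boumal [2025] extend this to a modified backtracking search, and they explain why the usual stable manifold argument does not cover adaptive step selection. Saddles are also unstable for the undamped Gauss–Newton iteration when $J$ has full column rank, since $I-(J^TJ)^{-1}\nabla^2\phi$ then has an eigenvalue greater than one; see Björck [1996, Chapter 9].

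The closest negative results known to us are of other kinds.

- Schaeffer and McCalla [2020] show that, for an exceptional step size, gradient descent can collapse a distant open set onto the stable manifold of a saddle. In our examples the attraction is local and persists under perturbation.
- Rieussec and Bastin [2026] observe that a model Hessian with the wrong sign of curvature can force a trust region method into a saddle. Here the model is the Gauss–Newton model determined by $h$, and the issue is the size of the basin.
- Byrd, Marazzi and Nocedal [2004] and Mascarenhas [2014] study line search Newton and Gauss–Newton iterations that fail to reach a stationary point at all.

## 2.2 Statement of the Algorithm

Let
$$s_{GN}=-J^+h,\qquad s_{CP}=-\frac{\|g\|^2}{\|Jg\|^2}\,g .$$
Given a radius $\delta$, the three trial steps are as follows.

- **Cauchy step.** Take $s_{CP}$, shortened to length $\delta$ if necessary.
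- **Dogleg step.** Take $s_{GN}$ if $\|s_{GN}\|\le\delta$, and the Cauchy step if $\|s_{CP}\|\ge\delta$. Otherwise take $s_{CP}+\alpha d$, with $\alpha>0$ chosen to give length $\delta$. Powell uses $d=s_{GN}-s_{CP}$, and Williamson's equation (4.8) uses $d=s_{GN}$. We treat both.
- **Levenberg–Marquardt step.** Take the shortest minimizer of $\|h+Js\|$ subject to $\|s\|\le\delta$.

**Algorithm TR:**

1. **Given** $x_0$, $\delta_0>0$, and constants
$$0<\eta_1\le\eta_2<\eta_3<1,\qquad \eta_1<\tfrac12,\qquad 0<\gamma<1\le\beta. \tag{2.1}$$
2. Calculate a trial step $s_c$ and the ratio $\rho_c=ared/pred$, where
$$ared=\phi(x_c)-\phi(x_c+s_c),\qquad pred=-g_c^Ts_c-\tfrac12\|J_cs_c\|^2 .$$
3. **If** $\rho_c<\eta_1$, **then** $x_+=x_c$. **Else** $x_+=x_c+s_c$.
4. Set
$$\delta_+=\begin{cases}\gamma\|s_c\| & \text{if }\rho_c\le\eta_2,\\ \delta_c & \text{if }\eta_2<\rho_c<\eta_3,\\ \max\{\delta_c,\beta\|s_c\|\} & \text{if }\rho_c\ge\eta_3 .\end{cases}$$
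5. Go to 2.

An upper bound $\delta_{MAX}\ge\delta_0$ on the radius would not affect any argument below.

## 2.3 The Limiting Problem

Near a stationary point, the algorithm is governed by $H=\nabla^2\phi(x_*)$ and $G=J(x_*)^TJ(x_*)$. Place $x_*$ at the origin. To leading order the gradient at $y$ is $Hy$, and a step $-u$ has actual and predicted reductions
$$\mathcal A(y,u)=y^THu-\tfrac12u^THu,\qquad \mathcal P(y,u)=y^THu-\tfrac12u^TGu .$$
We call this the *limiting problem* for $(G,H)$.

Every pair with $H$ symmetric, $G$ positive semidefinite and $\operatorname{rank}G\le m-1$ occurs. Write $G=A^TA$, where $A$ has $m-1$ rows, put $S=H-G$, and for $K>0$ let
$$h^0(x)=\begin{pmatrix}Ax\\ K+x^TSx/(2K)\end{pmatrix}. \tag{2.2}$$
Then
$$\phi(x)=\tfrac12K^2+\tfrac12x^THx+\frac{(x^TSx)^2}{8K^2},\qquad J^TJ=G+\frac{Sxx^TS}{K^2}. \tag{2.3}$$

# Chapter 3. The Cauchy Step

We begin with the step for which the expectation is justified. The proof uses only that the steps are multiples of $-g$ and do not increase $\phi$.

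**Theorem 3.1** *The Local Basin for Cauchy Steps.*

Given any $h\in C^2$ and any nondegenerate saddle $x_*$, let Algorithm TR use Cauchy steps. If $\varrho$ is sufficiently small, then the local basin has density zero at $x_*$.

**Proof** Take $x_*=0$, and let $\Lambda$ be the smallest absolute value of an eigenvalue of $H$. Let $x^-$ be the projection of $x$ onto the span of the eigenvectors with negative eigenvalues. There is a nondecreasing function $\omega$, tending to zero at zero, such that
$$\|g(x)-Hx\|\le\omega(\|x\|)\|x\| .$$

Let $x_0$ lie in the local basin. Write $x_{k+1}=x_k-\tau_kg(x_k)$ with $\tau_k\ge0$, and put $M=\max_k\|x_k\|$. Then
$$\|x_{k+1}^-\|\ge\|x_k^-\|+\tau_k\big(\Lambda\|x_k^-\|-\omega(M)M\big).$$
If the last bracket were ever positive, $\|x_k^-\|$ would be positive and nondecreasing from then on. This contradicts convergence, so
$$\|x_k^-\|\le\omega(M)M/\Lambda\quad\text{for all }k. \tag{3.1}$$

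Choose $j$ with $\|x_j\|=M$. For small $\varrho$, (3.1) and Taylor's theorem give
$$\tfrac14\Lambda M^2\le\phi(x_j)-\phi(0)\le\phi(x_0)-\phi(0)\le\|H\|\,\|x_0\|^2 .$$
Thus $M\le C\|x_0\|$ for a fixed $C$, and (3.1) yields $\|x_0^-\|=o(\|x_0\|)$ uniformly over the local basin. A set with this property has density zero. □

# Chapter 4. The Dogleg Step for Square Systems

For a square system, $J(x_*)$ is singular at every saddle. Nearby, the Newton step is very long, and the second leg of the dogleg is almost parallel to the null vector.

In one variable, steps of prescribed length amplify errors relative to the shrinking radius, as in bisection. We will stabilize such an orbit with two weakly excited variables, one of which has negative curvature. The idea of stabilizing an unstable orbit by a small feedback is that of Ott, Grebogi and Yorke [1990]. Here the feedback is supplied by the length of the Cauchy step.

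## 4.1 Choosing the Contraction Factor

The orbit will contract by a factor $|q|$ at each accepted step, and the radius must do the same.

**Lemma 4.1** Given constants satisfying (2.1), there are $q\in(-1,0)$ and an open interval $\mathcal I\subset(\eta_1,\infty)$ such that
$$\frac{1+q}2\in\mathcal I,\qquad (1-\eta_1)\gamma<\frac{1-q}2 . \tag{4.1}$$
Moreover, after a step of length $\delta_c$ with $\rho_c\in\mathcal I$, the new radius is $|q|\delta_c\gamma^{-i}$ for some integer $i\ge0$.

**Proof** Put $Z=1-2\eta_1\in(0,1)$.

1. $(1-2\eta_3\ge\gamma Z)$. Let $|q|$ be the number of the form $\beta\gamma^j$ in $[\gamma^2Z,\gamma Z)$, and let $\mathcal I=(\eta_3,\infty)$. The new radius is $\beta\delta_c$.
2. $(1-2\eta_3<\gamma Z)$. Let $|q|$ be the number of the form $\gamma^j$ in $[\gamma Z,Z)$, and let $\mathcal I=(\eta_1,\eta_3)$. The new radius is $\delta_c$ or $\gamma\delta_c$.

In both cases $j\ge1$ and $(1-|q|)/2\in\mathcal I$. Finally,
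$$2(1-\eta_1)\gamma=\gamma(1+Z)<1+\gamma^2Z\le1+|q|. \qquad\square$$

## 4.2 Solution of the Limiting Problem

Let $n=3$ and $G=\operatorname{diag}(0,G_2,G_3)$ with $G_2,G_3>0$. For $g=Hy$, define the limiting dogleg step $-U$ by
$$U(y,\delta)=\tau g+\alpha\operatorname{sign}(g_1)e_1,\qquad \tau=\frac{\|g\|^2}{g^TGg},$$
where $\alpha>0$ is chosen so that $\|U\|=\delta$. This is a smooth function wherever $g_1\ne0$, $g^TGg>0$ and $\tau\|g\|<\delta$.

Let $R=\operatorname{diag}(1,-1,1)$. If $H$ commutes with $R$, then
$$U(\lambda Qy,\lambda\delta)=\lambda QU(y,\delta)\quad\text{for }\lambda>0,\ Q\in\mathcal Q=\{\pm I,\pm R\}. \tag{4.2}$$

**Lemma 4.2** Given $q$ and $\mathcal I$ as in Lemma 4.1, there are $G$, $H$, $\bar x$ and $\bar\delta$ with the following properties.

(i) $H$ commutes with $R$, is nonsingular, and has exactly one negative eigenvalue.

(ii) The map $\Psi(y)=q^{-1}R\,\big(y-U(y,\bar\delta)\big)$ is smooth near $\bar x$ and fixes $\bar x$, and $\Psi'(\bar x)$ has spectral radius less than one.

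(iii) For the step $-U(\bar x,\bar\delta)$, we have $\mathcal P>0$ and $\mathcal A/\mathcal P\in\mathcal I$.

(iv) There is $c>0$ such that, for all $\delta\ge\bar\delta/\gamma$, the step $-U(\bar x,\delta)$ satisfies $\mathcal A-\eta_1\mathcal P\le-c\delta^2$.

**Proof** Put $p=1-q$ and $r=1+q$. We use parameters $a,b,\epsilon>0$ and $\theta,w_2\in(0,1)$, of which $\epsilon$ is chosen last.

1. *The fixed point.* Let
$$\bar x=\begin{pmatrix}1/p\\ a/r\\ \epsilon/p\end{pmatrix},\qquad \bar g=\begin{pmatrix}\theta\\ a\\ \epsilon\end{pmatrix},\qquad \bar u=\begin{pmatrix}1\\ a\\ \epsilon\end{pmatrix},\qquad \bar\delta=\|\bar u\|,$$
$$H=\begin{pmatrix}p\theta-p(1+b)\epsilon^2&0&p(1+b)\epsilon\\0&r&0\\p(1+b)\epsilon&0&-pb\end{pmatrix},\qquad G=\|\bar g\|^2\operatorname{diag}\Big(0,\frac{1-w_2}{a^2},\frac{w_2}{\epsilon^2}\Big).$$
Then $H\bar x=\bar g$ and $\tau=1$. Since $\theta<1$, we have $U(\bar x,\bar\delta)=\bar u$. Also $\bar x-\bar u=qR\bar x$, so $\Psi(\bar x)=\bar x$. Property (i) holds for small $\epsilon$.

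2. *The derivative.* Use the relative perturbations $\xi_i=dy_i/\bar x_i$, and put
$$E=a^2,\qquad w_1=\frac{\theta^2}{\theta^2+a^2}.$$
In these coordinates $\Psi'(\bar x)$ has a limit as $\epsilon\to0$, which we now compute. The relative perturbations of $g_1,g_2,g_3$ tend to $\xi_1$, $\xi_2$ and
$$\zeta=(1+b)\xi_1-b\xi_3 .$$
Logarithmic differentiation of $\tau$ gives
$$d\tau=2w_1\xi_1+2(w_2-w_1)\xi_2-2w_2\zeta .$$
Let $z=\xi_2+d\tau$. Since $U_2=\tau g_2$, $U_3=\tau g_3$ and $\|U\|$ is fixed,
$$dU_2/a=z,\qquad dU_3/\epsilon=\zeta+z-\xi_2,\qquad dU_1=-Ez .$$
The perturbations of $\Psi$ therefore satisfy
$$q\xi_1^+=\xi_1+pEz,\qquad q\xi_2^+=-\xi_2+rz,\qquad q\xi_3^+=\xi_3-p(\zeta+z-\xi_2).$$
Put $\nu_0=1+pb$. In the coordinates $(\xi_1,\xi_2,\zeta)$, the limit of $q\Psi'(\bar x)$ is
$$T=\begin{pmatrix}1&0&0\\0&-1&0\\0&-pb&\nu_0\end{pmatrix}+\begin{pmatrix}pE\\ r\\ p\,[b+(1+b)E]\end{pmatrix}\begin{pmatrix}2w_1&1+2w_2-2w_1&-2w_2\end{pmatrix}.$$

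3. *Making $T$ nilpotent.* By the formula for the determinant of a rank one update, the characteristic polynomial of $T$ is
$$\chi(\nu)=(\nu^2-1)(\nu-\nu_0)\left[1-\frac{2w_1pE}{\nu-1}-\frac{(1+2w_2-2w_1)r}{\nu+1}+2w_2p\,\frac{b+(1+b)E-\frac{br}{\nu+1}}{\nu-\nu_0}\right].$$
It equals $\nu^3$ if it agrees with $\nu^3$ at the three distinct points $1$, $\nu_0$ and $q$. Using $q-\nu_0=-p(1+b)$, these conditions are
$$\begin{aligned}
w_1E&=\frac1{4p^2b},\\
2w_2\Big[1+\Big(1+\frac1b\Big)E-\frac r{\nu_0+1}\Big]&=\frac{\nu_0^3}{(\nu_0^2-1)(\nu_0-1)},\\
(1+E)(w_1-w_2)&=\frac{q^3}{2p^2r(1+b)} .
\end{aligned}\tag{4.3}$$
This system is smooth in $1/b$ near zero. At $1/b=0$ it has the solution $E=0$, $w_1=w_2=\frac12$, and its Jacobian with respect to $(E,w_2,w_1)$ is triangular and nonsingular there.

   The implicit function theorem gives a solution for every large $b$, and the first equation shows that $E>0$. Set
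$$a=\sqrt E,\qquad \theta=a\sqrt{w_1/(1-w_1)} .$$
Then $a\to0$ and $\theta/a\to1$ as $b\to\infty$, so the parameters are admissible. For each large $b$ the matrix $T$ is nilpotent, and hence (ii) holds for small $\epsilon$.

4. *The ratios.* For $\delta\ge\bar\delta$ we have $U(\bar x,\delta)=(\sigma,a,\epsilon)^T$ with $\sigma\ge\delta/\bar\delta\ge1$. Direct substitution gives
$$\mathcal P=\theta\sigma+\tfrac12(a^2+\epsilon^2-\theta^2),\qquad \mathcal A=\theta\sigma-\tfrac12p\theta\sigma^2+(1-\tfrac r2)a^2+O(b\epsilon^2\sigma^2).$$
Take $b$ large and then $\epsilon$ small. Uniformly in $\sigma\ge1$,
$$\mathcal P/\theta=\sigma+o(1),\qquad \mathcal A/\theta=\sigma-\tfrac12p\sigma^2+o(1)\sigma^2 .$$
At $\delta=\bar\delta$ we have $\sigma=1$, and the ratio tends to $(1+q)/2$. This proves (iii). For $\delta\ge\bar\delta/\gamma$ we have $\sigma\ge1/\gamma$, so
$$\frac{\mathcal A-\eta_1\mathcal P}{\theta\sigma^2}\le(1-\eta_1)\gamma-\frac p2+o(1).$$
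The right side is negative by (4.1), which proves (iv). □

## 4.3 The Nonlinear Problem

**Theorem 4.1** *An Attracting Saddle for Dogleg Steps.*

Given constants satisfying (2.1) and $\delta_0>0$, there is a nonempty set of maps $h:\mathbb R^3\to\mathbb R^3$, open in the $C^2$ topology on a fixed ball, with the following property. Each $h$ has a nondegenerate saddle $x_*$ such that, for either dogleg and every $\varrho>0$, the local basin contains an open set of positive lower density at $x_*$.

The set of maps includes systems of quadratic equations that have real solutions.

**Proof** Take the data of Lemma 4.2.

1. *A trapping set.* By (ii), there are arbitrarily small closed ellipsoids $\mathcal E$ centered at $\bar x$ with $\Psi(\mathcal E)\subset\operatorname{int}\mathcal E$. Choose one so small that $U(y,\delta)$ is defined for $y\in\mathcal E$ and $\delta\ge\bar\delta$, and that (iii) and (iv) hold throughout $\mathcal E$, with a smaller $c$. For (iv) this is possible because $(\mathcal A-\eta_1\mathcal P)/\delta^2$ is a continuous function of $(y,1/\delta)$ up to $1/\delta=0$.

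2. *The set of problems.* Let $\omega>0$ be small. By (2.3), for large $K$ the map $h^0$ satisfies
$$\|\nabla^2\phi-H\|<\omega,\qquad \|J^TJ-G\|<\omega\qquad\text{on }\|x\|\le3\delta_0 . \tag{4.4}$$
Every $h$ in a small $C^2$ neighborhood of $h^0$ also satisfies (4.4). By the implicit function theorem it has a nondegenerate saddle $x_*$ with $\|x_*\|<\delta_0$. Fix such an $h$.

3. *The trial steps.* Let
$$x=x_*+\lambda Qy,\qquad y\in\mathcal E,\quad Q\in\mathcal Q,\quad \lambda\bar\delta\le\delta\le\delta_0 .$$
We write $\varepsilon$ for any quantity of size $O(\omega)+o(1)$. The implied constant depends only on the limiting problem and $\mathcal E$, and $o(1)$ refers to $\lambda\to0$, uniformly in $y$, $Q$ and $\delta$.

   By (4.4), $g(x)=\lambda(HQy+\varepsilon)$. Hence $s_{CP}$ differs from its limiting value by $\lambda\varepsilon$, and $\|s_{CP}\|/\delta$ is bounded away from one.

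   Let $\ell$ be the smallest eigenvalue of $J^TJ$ at $x$, with unit eigenvector $v=e_1+\varepsilon$. The other two eigenvalues are bounded away from zero. Since $J(x_*)^Th(x_*)=0$ and $h(x_*)\neq0$, the square matrix $J(x_*)$ is singular, and so $\ell=O(\lambda^2)$.

   On the other hand, $v^Tg=(Jv)^Th$ has the sign of $(HQy)_1$, and its size is at least a constant times $\lambda$. Therefore $\ell>0$ and
$$s_{GN}=-\frac{v^Tg}{\ell}\,v+O(\lambda),\qquad \|s_{GN}\|\to\infty\quad\text{as }\lambda\to0 .$$
For either dogleg, the step $s$ thus lies on the second leg, and the direction of that leg is $-\operatorname{sign}((HQy)_1)e_1+\varepsilon$. Together with Taylor's theorem and (4.4), this gives
$$s=-U(\lambda Qy,\delta)+\varepsilon\delta,\qquad ared=\mathcal A+\varepsilon\delta^2,\qquad pred=\mathcal P+\varepsilon\delta^2 . \tag{4.5}$$

   We also need $pred>0$, which is standard for Powell's dogleg. For Williamson's, put $\hat h=h+Js_{CP}$. Then $\hat h^Th=\|\hat h\|^2<\|h\|^2$ and $0<\alpha<1$, so
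$$\|h+Js\|^2=\|\hat h-\alpha h\|^2=(1-2\alpha)\|\hat h\|^2+\alpha^2\|h\|^2<\|h\|^2 .$$

4. *The induction.* Choose $\omega$ small enough, and restrict $\lambda$ to small values, so that the errors in (4.5) are within the margins obtained in part 1. Say that the algorithm is *at level $\lambda$* if
$$x_c-x_*\in\lambda Q\mathcal E\ \text{ for some }Q\in\mathcal Q,\qquad \delta_c=\lambda\bar\delta\gamma^{-i}\le\delta_0\ \text{ for some integer }i\ge0 .$$
By (iv), (4.2) and (4.5), the next $i$ trial steps are rejected, each reducing the radius by the factor $\gamma$. By (iii), the step of length $\lambda\bar\delta$ is then accepted with ratio in $\mathcal I$. It gives
$$x_+-x_*=\lambda q\,QR\,\big(\Psi(y)+\varepsilon\big)\in\lambda|q|\,(-QR)\,\mathcal E .$$
By Lemma 4.1, the algorithm is now at level $|q|\lambda$. Induction shows that the iterates converge to $x_*$ and remain within $O(\lambda)$ of it.

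   The local basin therefore contains $x_*+\lambda_i\mathcal E$ for all large $i$, where $\lambda_i=\delta_0\gamma^i/\bar\delta$. These scales form a geometric sequence, so the union of the interiors has positive lower density.

5. *Solvable examples.* Take the first two components of $h^0$ to be $\sqrt{G_2}\,x_2$ and $\sqrt{G_3}\,x_3$. Add $\kappa x_1^2$ to the second, with $\kappa\neq0$ so small that the map stays in the neighborhood. On the parabola where these two components vanish, the third is a quartic in $x_1$. It is positive at zero, and its leading coefficient has the sign of $H_{33}-G_3<0$. Hence it has a real root. □

Every trial step in this proof reaches the boundary of the trust region. The theorem thus also holds if $\|s_c\|$ is replaced by $\delta_c$ in the radius update.

## 4.4 Application to the Nonlinear Programming Algorithm

We now apply the algorithm of Williamson [1991, Section 7.5], in exact arithmetic, to a constant objective with constraints from Theorem 4.1.

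The multipliers and the Hessian of the Lagrangian are zero at every iteration, and the penalty constant does not change. The ratio of actual to predicted reduction is then our $\rho_c$. The dogleg is computed in the inner region of radius $\delta=0.8\Delta$. For starting points near $x_*$, the published constants therefore become
$$\eta_1=0.001,\quad \eta_2=0.25,\quad \eta_3=0.75,\quad \gamma=0.4,\quad \beta=1.6,\quad \delta_0=1.2,$$
and Lemma 4.1 gives $q=-0.4$.

It remains to identify the trial step. Along the iterates above, $J$ is nonsingular and the SQP step is outside the trust region. The required linear feasibility $\theta_c=\|h_c+J_cs_{DL}\|$, where $s_{DL}$ is the dogleg step, differs from $\|h_c\|\approx K$ by a bounded amount. For large $K$, the safeguard $\theta_c\approx\|h_c\|$ in Step 6 of Algorithm Trialstep is therefore triggered, whatever fixed relative tolerance is used. It imposes $J_cs=J_cs_{DL}$, which forces $s_c=s_{DL}$.

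Thus the algorithm generates exactly the iterates of Theorem 4.1. From an open set of starting points, it approaches an infeasible saddle until one of its failure tests stops it.

# Chapter 5. The Levenberg–Marquardt Step

We turn to the exact solution of the trust region subproblem, now with $m>n$ and $G$ positive definite. A rejected Gauss–Newton step leaves the radius $\gamma\|s_{GN}\|$, which depends on the current point. We will use this dependence to produce contraction along directions of negative curvature.

## 5.1 Solution of the Limiting Problem

For a gradient $g\neq0$, let
$$\hat u(g)=G^{-1}g,\qquad u(g)=(G+\mu I)^{-1}g,$$
where $\mu>0$ is determined by $\|u\|=\gamma\|\hat u\|$. The first two trial steps are $-\hat u$ and $-u$, provided that the first fits in the trust region and is rejected. The map $F(y)=y-u(Hy)$ is smooth away from zero when $H$ is nonsingular, and it satisfies $F(\lambda y)=\lambda F(y)$ for $\lambda\ne0$.

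**Lemma 5.1** Given constants satisfying (2.1), there are $3\times3$ matrices $G$ and $H$, with $G$ positive definite and $H$ nonsingular and indefinite, and a vector $\bar x\neq0$ such that:

(i) $F(\bar x)=q\bar x$ with $0<|q|<\gamma^2$.

(ii) The map induced by $F'(\bar x)$ on $\mathbb R^3/\operatorname{span}\{\bar x\}$ has spectral radius less than $|q|$.

(iii) At $\bar x$, the step $-\hat u$ has ratio less than $\eta_1$, and the step $-u$ has ratio greater than $\eta_1$.

**Proof** Choose $t$ with
$$0<|1-t|<\gamma^2,\qquad \gamma(2-\eta_1)<t<2-\eta_1(2-\gamma). \tag{5.1}$$
This is possible because the second interval is nonempty, its left end is below $1+\gamma^2$, and its right end is above $1$.

For a constant $L>0$ and a small $\epsilon>0$, let
$$G=\operatorname{diag}(\gamma,1,\epsilon^2),\qquad \bar g=(1,\epsilon,L\epsilon^3)^T .$$
Below, $u$, $\hat u$ and $\mu$ are evaluated at $\bar g$, and $M=G+\mu I$. We have $\hat u=(1/\gamma,\epsilon,L\epsilon)^T$. As $\epsilon\to0$, it follows that $\mu\to1-\gamma$ and $u\to e_1$.

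Differentiating $Mu=g$ and $\|u\|^2=\gamma^2\|\hat u\|^2$ gives
$$D=u'(\bar g)=M^{-1}-\frac{M^{-1}u\,\big(M^{-1}u-\gamma^2G^{-1}\hat u\big)^T}{u^TM^{-1}u}.$$
Let $Y$ have columns $e_i-(u_i/u_1)e_1$ for $i=2,3$, so that $Y^Tu=0$. Put
$$c=\frac{1-\gamma}{(2-\gamma)^2},\qquad d_1=\frac1{2-\gamma},\qquad d_2=\frac1{1-\gamma}.$$
Then $u^TM^{-1}u\to1$, $Y^TM^{-1}Y\to\operatorname{diag}(d_1,d_2)$, and
$$Y^TM^{-1}u=\begin{pmatrix}-c\epsilon+o(\epsilon)\\ O(\epsilon^3)\end{pmatrix},\qquad Y^TG^{-1}\hat u=\begin{pmatrix}O(\epsilon)\\ L/\epsilon+O(\epsilon^3)\end{pmatrix}.$$
Consequently,
$$W=Y^TDY\ \longrightarrow\ W_0=\begin{pmatrix}d_1&-c\gamma^2L\\0&d_2\end{pmatrix}.$$

Now choose
$$C=\frac14\begin{pmatrix}5/d_1&3/\sqrt{d_1d_2}\\ 3/\sqrt{d_1d_2}&5/d_2\end{pmatrix},\qquad L=\frac{6\sqrt{d_1d_2}}{c\gamma^2}.$$
The matrix $C$ is positive definite, and $W_0C$ has determinant $1$ and trace $\frac52-\frac92=-2$. Thus $I+W_0C$ is nilpotent. Define
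$$\bar x=\frac ut,\qquad H=\frac{\bar g\bar g^T}{\bar g^T\bar x}-YCY^T .$$
As $\epsilon\to0$, $H$ tends to the block diagonal matrix $\operatorname{diag}(t,-C)$. It is therefore nonsingular and indefinite for small $\epsilon$. Since $H\bar x=\bar g$, property (i) holds with $q=1-t$.

Homogeneity gives $D\bar g=u$, and so
$$Y^TF'(\bar x)=Y^T(I-DH)=(I+WC)\,Y^T .$$
The kernel of $Y^T$ is spanned by $\bar x$, and $I+WC$ tends to a nilpotent matrix. This proves (ii) for small $\epsilon$.

Finally, $\hat u\to e_1/\gamma$ and $u\to e_1$, so the two ratios tend to
$$2-\frac t\gamma\qquad\text{and}\qquad\frac{2-t}{2-\gamma}.$$
Property (iii) follows from (5.1). □

## 5.2 Enlarging the Basin

Lemma 5.1 gives a thin cone of attracted points. We add one stiff variable, so that the first step sends most starting points into this cone.

**Theorem 5.1** *An Attracting Saddle for Levenberg–Marquardt Steps.*

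Given constants satisfying (2.1) and $0<\varepsilon<1$, there is a nonempty set of maps $h:\mathbb R^4\to\mathbb R^5$, open in the $C^2$ topology on a fixed ball, with the following property. Each $h$ has a nondegenerate saddle $x_*$ at which $J$ has full column rank. For every $\delta_0>0$ and $\varrho>0$, its local basin under Algorithm TR with Levenberg–Marquardt steps contains an open set of lower density at least $1-\varepsilon$ at $x_*$.

**Proof** Take the data of Lemma 5.1. Add a variable $z$, and write $\zeta=Nz$ with $N$ large. In the coordinates $(y,\zeta)$, let
$$\tilde G=\begin{pmatrix}G&0\\0&1\end{pmatrix},\qquad \tilde H=\begin{pmatrix}H&\sigma G\bar x\\ \sigma\bar x^TG&1\end{pmatrix}.$$
For small $\sigma$, the matrix $\tilde H$ is nonsingular and indefinite. The squared Euclidean norm of $(y,z)$ is $\|y\|^2+N^{-2}\zeta^2$.

1. *A trapping cone.* Call a closed double cone $\mathcal C$ *trapping* if the following hold at each of its nonzero points.

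   (a) The Gauss–Newton step has ratio less than $\eta_1$.

   (b) The Levenberg–Marquardt step of $\gamma$ times that length has ratio greater than $\eta_1$.

   (c) The latter step ends in $\operatorname{int}\mathcal C$. Both the norm of the new point and the length of its Gauss–Newton step are less than $\gamma^2$ times their previous values.

   The step in (b) is determined by
$$\big(\tilde G+\mu\operatorname{diag}(I,N^{-2})\big)s=-g$$
and the condition on its length. By the implicit function theorem, it depends smoothly on $(y,\zeta,\sigma,N^{-2})$ near $(\bar x,0,0,0)$.

   At $\sigma=N^{-2}=0$ it maps $(y,\zeta)$ to $(F(y),0)$. By Lemma 5.1, the line through $(\bar x,0)$ is an attracting fixed point of the induced map on lines, and the inequalities in (a)–(c) hold on this line. A suitable thin cone $\mathcal C$ about it is therefore trapping. The conditions are strict and involve a compact set of directions. Hence the same cone, in the coordinates $(y,\zeta)$, is trapping for all small $\sigma$ and $N^{-2}$.

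2. *The first step.* The Gauss–Newton step does not depend on the norm. It takes $(y,\zeta)=(0,1)$ to $(-\sigma\bar x,0)\in\operatorname{int}\mathcal C$, with ratio
$$\frac{1-\sigma^2\bar x^TH\bar x}{1+\sigma^2\bar x^TG\bar x}.$$
Fix $\sigma>0$ so small that this exceeds $\eta_2$. By continuity there is $\kappa>0$, independent of $N$, such that at every nonzero point of
$$\mathcal D=\{\|y\|\le\kappa|\zeta|\}=\{\|y\|\le\kappa N|z|\}$$
the Gauss–Newton step has ratio greater than $\eta_2$ and ends in $\operatorname{int}\mathcal C$. Fix $N$ so large that $\mathcal D$ occupies at least the fraction $1-\varepsilon$ of the unit ball in the variables $(y,z)$.

3. *The nonlinear problem.* Realize this limiting problem by (2.2), in the variables $(y,z)$ and with $K=1$. Let $h$ be $C^2$ close to $h^0$, and let $x_*$ be its saddle near zero. For $x$ near $x_*$, the two steps differ from their limiting values by an arbitrarily small multiple of $\|x-x_*\|$. The two reductions differ by an arbitrarily small multiple of $\|x-x_*\|^2$. The conclusions of parts 1 and 2 therefore hold for $h$ near $x_*$, on the translated cones.

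   Let $x_0\in x_*+\mathcal D$ be sufficiently close to $x_*$ and distinct from it. Its Gauss–Newton step is shorter than $\delta_0$ and is accepted without reducing the radius. The next point lies in $x_*+\mathcal C$, and its Gauss–Newton step also fits in the trust region.

   At any such point, (a) shows that $s_{GN}$ is rejected, leaving the radius $\gamma\|s_{GN}\|$. By (b) the next step is accepted, and the radius is then at least $\gamma^2\|s_{GN}\|$. By (c) the new point is again in $x_*+\mathcal C$, and its Gauss–Newton step again fits. Each repetition reduces the distance to $x_*$ by at least the factor $\gamma^2$.

   Hence the local basin contains every point of $x_*+\operatorname{int}\mathcal D$ that is sufficiently close to $x_*$. □

# Chapter 6. Concluding Remarks

The dogleg and Levenberg–Marquardt steps predict at least as much decrease as the Cauchy step in their standard forms. We have shown that they can nevertheless be attracted to a nondegenerate saddle in a way that the Cauchy step cannot. The examples persist under perturbation, and they exist for every choice of the constants in (2.1). In Theorem 5.1 the saddle is unstable for the undamped Gauss–Newton iteration, so the attraction is created by the trust region itself.

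The results have limits. The examples are ill-conditioned and depend on the constants, and we make no claim about how often they arise in practice. The density in Theorem 4.1 is positive but may be small. Theorem 3.1 gives density zero, which is weaker than measure zero. Theorem 5.1 needs $m>n$ and a radius reduction based on $\|s_c\|$. We have not determined whether Levenberg–Marquardt steps can be trapped on an open set of square systems, or whether dogleg steps can be trapped with two equations in two unknowns.

# Bibliography

[1] Å. Björck. *Numerical Methods for Least Squares Problems.* SIAM, 1996.

[2] R. H. Byrd, M. Marazzi, and J. Nocedal. On the convergence of Newton iterations to non-stationary points. *Math. Prog.*, 99, 2004.

[3] M. R. Celis, J. E. Dennis, and R. A. Tapia. A trust region strategy for nonlinear equality constrained optimization. In *Numerical Optimization 1984.* SIAM, 1985.

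[4] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. In *Conference on Learning Theory*, 2016.

[5] W. F. Mascarenhas. The divergence of the BFGS and Gauss Newton methods. *Math. Prog.*, 147, 2014.

[6] J. J. Moré. The Levenberg–Marquardt algorithm: implementation and theory. In *Numerical Analysis*, Lecture Notes in Mathematics 630. Springer-Verlag, 1978.

[7] A.-A. Muşat and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.

[8] E. Ott, C. Grebogi, and J. A. Yorke. Controlling chaos. *Phys. Rev. Lett.*, 64, 1990.

[9] I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. In *Innovations in Theoretical Computer Science*, 2017.

[10] M. J. D. Powell. A hybrid method for nonlinear equations. In *Numerical Methods for Nonlinear Algebraic Equations.* Gordon and Breach, 1970.

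[11] M. J. D. Powell and Y. Yuan. A trust region algorithm for equality constrained optimization. Technical report, University of Cambridge, 1986.

[12] J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour. arXiv:2610.26137, 2026.

[13] H. Schaeffer and S. G. McCalla. Extending the step-size restriction for gradient descent to avoid strict saddle points. *SIAM J. Math. Data Sci.*, 2, 2020.

[14] K. A. Williamson. *A Robust Trust Region Algorithm for Nonlinear Programming.* PhD thesis, Rice University, CRPC-TR90098, revised 1991.
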